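# Imitating Drivers Who Know More: A Classification of Infinite-Horizon Causal Imitation with Slow Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical criteria for causal imitation learning decide whether an expert can be matched exactly. They treat a confounder that changes at every step and one that lasts a whole trip alike. We show that over an infinite horizon the two behave differently, and we classify all causal templates in which every recorded variable can affect the reward. Let $\gamma$ be the discount factor and $\eta$ the rate at which the slow confounders change. Under a positivity condition on the environment, the minimax imitation gap is zero, or of order $\sqrt{1-\gamma+\eta}$ up to logarithms, or bounded away from zero. A path criterion decides which case holds. In the middle case exact imitation is impossible, yet a policy computed from demonstrations and a reward-free simulator approaches the expert's return. The slow confounders may be continuous and need not be identifiable. Without the simulator, every learner can be forced to keep a constant gap.

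## 1 Introduction

Imitation Learning (IL) builds a policy from recorded behavior. Behavioral cloning (BC) fits the expert's actions directly. Adversarial Imitation Learning (AIL) matches the expert's occupancy measure in a simulator (Ho and Ermon 2016). Either can fail when the expert acts on variables that were not recorded.

Zhang, Kumor, and Bareinboim (2020) studied this failure with causal diagrams. Kumor, Zhang, and Bareinboim (2021) proved that their sequential π-backdoor criterion is necessary and sufficient for exact imitation over a finite horizon. Ruan and Di (2022) posed the problem for discounted infinite-horizon driving. They solved it for one template, MDPUC-HD, which has both per-step confounders and a persistent latent driver type. Later work gives partial-identification bounds for per-step confounders (Ruan et al. 2024) and carries the π-backdoor to long control tasks (Tagor, Li, and Bareinboim 2026).

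A second line of work considers an MDP with one fixed hidden context. There BC can mistake its own actions for evidence about the context (Ortega et al. 2021). Swamy et al. (2022) and Vuorio et al. (2024) obtain asymptotic guarantees under identifiability or coverage assumptions, which a diagram cannot certify. Balazadeh et al. (2024) use posterior sampling, but their learner sees its rewards.

These results do not say which diagrams permit imitation in the long run, or at what cost.

**Example 1.** Consider three truck drivers. The first sees the brake light of the car ahead, which predicts the next gap. The second knows the truck's load, which determines how speed responds to the pedal. The third knows whether the cargo is fragile, which enters the reward. None of these variables is recorded, and none of the three diagrams guarantees exact imitation. We will see that the second driver can nevertheless be matched to within about $\sqrt{1-\gamma}$. The other two can keep a constant advantage forever.

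The contributions are these:

- We divide templates into three types by a path criterion and determine the minimax gap of each (Thm. 1). The per-step confounders may have hidden dynamics of their own.
- We give an imitator that attains the optimal rate, up to logarithms, with no bound on the number of values a slow confounder can take (Thm. 3).
- We show that demonstrations and a simulator suffice to obtain such an imitator, and that demonstrations alone do not (Props. 4 and 5).

Section 2 defines the problem and Section 3 states the classification. Section 4 gives the lower bounds and the imitator. Section 5 treats learning, and Section 6 applies the criterion to driving.

## 2 Infinite-Horizon Causal Imitation Learning

**Conventions:** A *variable* $V$ has one *node* $V_t$ at each step $t\ge0$. We write $\varepsilon=1-\gamma+\eta$. Positive constants $c,C$ depend only on the template and on the parameter $\delta$ below, and may change between uses. We assume that $\varepsilon$ is smaller than such a constant. The notation $x\lesssim y$ means $x\le y\log^C(1/\varepsilon)$. Proofs are in the Appendix.

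### 2.1 Preliminaries on Imitation Learning

Each step contains observed state variables $\boldsymbol S_t$, an observed action $A_t$, and an unobserved reward $R_t\in[0,1]$. Only the reward's mean matters, so we take it to be binary. Write $O_t=(\boldsymbol S_t,A_t)$.

A policy $\pi$ chooses each action from all earlier observations and its own randomness. The expert $\pi_E$ may also read hidden variables. A *regime* is either the expert or a policy. Its normalized return is
$$J(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[R_t].$$

### 2.2 Preliminaries on Causality

**Templates:** A template $\mathcal G$ also has finitely many *fast* hidden variables $\boldsymbol U$ and *slow* hidden variables $\Theta$. Every step lists its variables in the same order, with the slow variables first and the reward last. Edges point forward, within a step or into the next, and repeat at every step. The reward has no children. The only parent of a slow node is its own previous value, and its non-slow children lie in its own step.

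Since the reward is unknown, we do not declare any recorded variable irrelevant. Formally, for all $s\le t$, each observed node of step $s$ must have a directed path to $R_t$ with no action in its interior. MDPUC-HD satisfies this. Only our lower bounds use it.

**Models:** A model gives each variable a conditional distribution, or *kernel*, given its parents. The kernel is the same for all $t\ge1$, with a separate one at $t=0$. The class $\mathcal M(\delta,\eta)$ consists of the models with three properties.

1. Each slow variable takes values in an arbitrary standard Borel space. From any value, it changes with probability at most $\eta$ per step.
2. Each state and each fast variable takes every value in its domain with probability at least $\delta$, whatever its parents.
3. The action has at most $1/\delta$ values. Changing only the parent $A_{t-1}$ moves the expert's distribution of $A_t$ by at most $1-\delta$ in total variation.

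The case $\eta=0$ gives persistent confounders. Conditions 2 and 3 exclude irreversible mistakes, which could defeat an imitator before it has learned anything. The expert need not try every action.

### 2.3 Problem Formulation

A learner knows $\mathcal G,\delta,\eta,\gamma$. It receives the law of the observed sequence under the expert (the *demonstrations*) and under every policy (the *simulator*). It never sees a reward or a hidden variable. If it outputs the policy $\pi$, its worst-case performance defines
$$\mathrm{Gap}(\mathcal G)=\inf_{\text{learners}}\ \sup_{M\in\mathcal M(\delta,\eta)}\big|J_M(\pi)-J_M(\pi_E)\big|.$$

## 3 Three Types of Causal Templates

A *hidden ancestor* of a node $X$ is a fast or slow node with a directed path to $X$ through hidden nodes only. Two observed or reward nodes are *linked* if they share a hidden ancestor. The link is *fast* if they share a fast one.

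**Definition 1 (Chain).** A chain is a sequence $X_0,\dots,X_k$, $k\ge1$, of consecutively linked nodes such that:

- $X_0$ is an action and $X_1,\dots,X_{k-1}$ are states;
- $X_k$ is a state or a reward that comes after all the others.

The chain is *fast* if all its links are fast.

| Type | Condition | Minimax gap |
|---|---|---|
| I | There is no chain | $0$ |
| II | Chains exist, but none is fast and none ends at a reward | $\sqrt{1-\gamma+\eta}$, up to logarithms |
| III | Some chain is fast or ends at a reward | constant |

Table 1: The classification.

**Theorem 1 (Classification).** *For every template $\mathcal G$ there is $\delta_0>0$ such that, for each $\delta\le\delta_0$ and all sufficiently small $\varepsilon$:*

1. *In Type I, $\mathrm{Gap}(\mathcal G)=0$, and BC on the full history attains it.*
2. *In Type II, $c\sqrt\varepsilon\le\mathrm{Gap}(\mathcal G)\le\sqrt\varepsilon\,\log^C(1/\varepsilon)$.*
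3. *In Type III, $\mathrm{Gap}(\mathcal G)\ge c$.*

The type can be found in polynomial time. A chain is a walk on the finite set of variables, with one counter recording the lag behind $X_k$. Its existence is therefore a reachability question for a one-counter automaton with unit steps.

### 3.1 Causal Invariance

**Proposition 1.** *Let $Y$ be a state or reward node.*

1. *If no chain ends at $Y$, the law of $Y$ given the earlier observations is the same in every regime.*
2. *If no fast chain ends at $Y$, its law given the earlier observations and the whole slow path is the same in every regime.*

In Type I, the clone $\pi(a_t\mid\text{past})=P_{\pi_E}(a_t\mid\text{past})$ therefore reproduces the law of the observations and every $\mathbb E[R_t]$. This proves part 1 of Thm. 1, which is an instance of the known π-backdoor argument.

For Type II we split the template in two. A state variable is *driver-side* if one of its nodes can be reached from an action by links through states, in any time order. A hidden variable is driver-side if one of its nodes is a hidden ancestor of an action or of a driver-side state. Let $\Theta^A$ collect the driver-side slow variables and $\Theta^B$ the others.

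Paths can be shifted forward in time. Hence no node of a driver-side hidden variable is a hidden ancestor of a state outside the driver side. Summing out the fast nodes gives, for each initial segment $o$ of observations,
$$P_\pi(o\mid\theta)=\pi(o)\,F^A(o,\theta^A)\,F^B(o,\theta^B),\qquad P_{\pi_E}(o\mid\theta)=F^E(o,\theta^A)\,F^B(o,\theta^B).\tag{1}$$
Here $\theta$ is the slow path and $\pi(o)$ is the product of the policy's action probabilities. The factors $F^A,F^E$ use only the driver-side kernels, among which we count the expert's. The factor $F^B$ uses the kernels of the other states and of their fast hidden ancestors.

For a window length $\ell$, let $\bar O_t=(O_{t-\ell+1},\dots,O_t)$, padded with fixed values at the start. For a function $g$ with values in $[0,1]$, put
$$g_t=g(\bar O_t,\Theta^B_t),\qquad J_g(\pi)=(1-\gamma)\sum_t\gamma^t\,\mathbb E_\pi[g_t].$$

**Proposition 2 (Surrogate Reward).** *In Type II there is $\ell\le C\log(1/\varepsilon)$ such that each model has a function $g$ with $|J-J_g|\le C\ell\varepsilon$ in every regime.*

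We fix this $\ell$ from now on. The surrogate does not involve $\Theta^A$, the part of the slow context that the expert may know privately.

## 4 Long-Run Causal Imitator

### 4.1 Why Every Imitator Loses Something

**Theorem 2.** *Let $\delta\le\delta_0(\mathcal G)$. In Type III there is a model in which $J(\pi)\le J(\pi_E)-c$ for every policy $\pi$. In Type II the same holds with $c\sqrt\varepsilon$ in place of $c$.*

These bounds apply even to an imitator that knows the model. The proof makes the parity constructions of Zhang et al. (2020) and Kumor et al. (2021) time-homogeneous. For Type II it also weakens one signal until it cannot be learned in $1/\varepsilon$ steps.

### 4.2 Harmonic Posterior Sampling

Let $\mathcal G$ have Type II. A *controller* has a finite memory and a fixed kernel $\varphi$. At each decision, $\varphi$ maps the memory and the newly observed states to a random action and a new memory. We first show that a controller could replace the expert if $\Theta^A$ were known.

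**Proposition 3.** *For each value $\alpha$ of $\Theta^A$ there is a controller $\varphi_\alpha$, built from the driver-side kernels on a common memory set of size at most $C$, with these properties.*

1. *If $\Theta^A\equiv\alpha$, then $\varphi_\alpha$, with its first $C$ decisions suitably modified, gives the observations the same law as the expert does.*
2. *For any constant slow value and any $\varphi_{\alpha'}$, the laws of $(O_t,\boldsymbol U_t,\text{memory})$ from any two starting points are within $Ce^{-cr}$ in total variation after $r$ steps. The same holds for $(O_t,\boldsymbol U_t)$ under the expert.*

Choose $m\le C\log(1/\varepsilon)$ so that this distance is at most $\varepsilon$ after $m-\ell$ steps. Let $x(\alpha)\in\mathbb R^D$ list the monomials of degree at most $m$ in the entries of $\varphi_\alpha$. Then $D\le(m+1)^C\lesssim1$.

A *spanner* of a list of vectors in $\mathbb R^D$ is a sublist of at most $D$ vectors that generates every listed vector with coefficients in $[-1,1]$. By Cramer's rule, a basis of maximal volume is a spanner (Awerbuch and Kleinberg 2004).

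Let $L=2^N$ be the largest power of two not exceeding $\varepsilon^{-1/2}$. Put $d_i=L/2^{\lceil\log_2i\rceil}$ for $1\le i\le L$, and $K=\sum_id_i=L(1+N/2)$.

**Algorithm 1: Harmonic posterior sampling**

For each epoch of $K$ steps:

1. Compute the posterior $w$ of $\Theta^A$ at the epoch's first step, using the likelihood $F^A$. Past actions thus count as interventions.
2. Draw $\alpha_1,\dots,\alpha_L$ independently from $w$.
3. For $j=0,\dots,N$, let $B_j$ index a spanner of $x(\alpha_1),\dots,x(\alpha_{2^j})$. Put $B=\bigcup_jB_j$.
4. For each $i\in B$, run $\varphi_{\alpha_i}$ for $d_i$ steps.
5. If time remains, draw one $i\notin B$ with probability proportional to $d_i$ and run $\varphi_{\alpha_i}$ for the rest of the epoch.

The memory starts at an arbitrary value and is kept when controllers change.

**Theorem 3.** *In Type II, the policy $\pi$ of Algorithm 1 satisfies $|J_g(\pi)-J_g(\pi_E)|\lesssim\sqrt\varepsilon$ for all $g$ simultaneously.*

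The schedule divides time among controllers exactly as the posterior does, on average. This is what allows the reward to stay unknown. It also switches rarely, while testing enough controllers to predict the value of almost any other posterior sample. A difference from the expert must then produce information about $\Theta^A$, and a slow process has little information to give.

Treating actions as interventions follows Ortega and Braun (2010), and sampling by epochs follows Osband, Russo, and Van Roy (2013). Charging regret to information is due to Russo and Van Roy (2016), and to Min and Russo (2023) for drifting bandits.

## 5 Adversarial Imitation Learning

Algorithm 1 uses kernels that the data generally do not identify. Any consistent choice of them works.

**Proposition 4.** *Let $\mathcal G$ have Type II, and let $M,M'\in\mathcal M(\delta,\eta)$ have the same demonstrations and simulator. The policy $\pi'$ that Algorithm 1 builds from $M'$ satisfies $|J_M(\pi')-J_M(\pi_E)|\lesssim\sqrt\varepsilon$.*

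Together with Thm. 2, this completes the proof of Thm. 1.

When all slow variables are driver-side, no model has to be fitted. Let $\rho_\pi=(1-\gamma)\sum_t\gamma^tP_\pi(\bar O_t\in\cdot)$. The AIL objective with $[0,1]$-valued window discriminators is the total variation distance between $\rho_\pi$ and $\rho_{\pi_E}$.

**Corollary 1.** *Let $\mathcal G$ have Type II with $\Theta^B$ empty. Suppose $\pi$ minimizes the AIL objective over history-dependent policies to within $\zeta$. Then $|J(\pi)-J(\pi_E)|\le\sqrt\varepsilon\log^C(1/\varepsilon)+\zeta$.*

So a discriminator with a logarithmic window suffices when the policy may use the whole history. The simulator, however, cannot be dropped.

**Proposition 5.** *There is a Type II template on which every learner that receives only demonstrations has worst-case gap at least $1/16$. This holds for every $\gamma$ and every $\delta\le1/4$, even when $\eta=0$.*

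## 6 Driving Examples

In MDPUC-HD, the driver type $U_\pi$ and the light signal $U^L$ enter only the action. Other vehicles' actions $U^A$ enter the next state. The road condition $U^{(S,R)}$ enters the state and the reward. Table 2 classifies this template and four variants.

| Template | Chain | Type |
|---|---|---|
| MDPUC-HD | none | I |
| The driver knows a slow load, which acts on $S_t$ only through a recorded deceleration $Z_t$ | $A_t,Z_{t+1}$ | II |
| The same, with $Z_t$ unrecorded | $A_t,S_t,R_t$ | III |
| The light $U^L_t$ also influences $U^A_t$ | $A_t,S_{t+1}$ (fast) | III |
| The driver senses the road condition, whether it is fast or slow | $A_t,R_t$ | III |

Table 2: Variants of MDPUC-HD.

The second and third rows show that a sensor can make long-run imitation possible without measuring the confounder itself.

## 7 Conclusions

Over an infinite horizon, an imitator can overcome the expert's private knowledge exactly when no chain is fast and no chain reaches the reward. If any chain remains, the worst-case cost is of order $\sqrt{1-\gamma+\eta}$, up to logarithms. The results assume positivity and exact knowledge of the observed laws. The constants and the power of the logarithm can be large, and we make no claim that Algorithm 1 is computationally efficient.

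## Appendix

Throughout, $n$ is the total number of state and fast variables.

### A Proofs for Section 3

**Proof of Prop. 1.** We use the factorization argument of Tian and Pearl (2002). For part 2, hold the slow path fixed and consider only fast hidden nodes and fast links.

Let $\mathcal K$ consist of $Y$ and the earlier states joined to it by links through states before $Y$. Let $\mathcal K^+$ add their hidden ancestors. No other observed node before $Y$ has a hidden ancestor in $\mathcal K^+$: such a state would belong to $\mathcal K$, and such an action would start a chain ending at $Y$.

To compute the probability of $y$ and the earlier observations $o$, only their hidden ancestors need to be integrated out. The integral therefore splits as $Q(o,y)Q'(o)$, where $Q$ integrates the product of the kernels of $\mathcal K^+$. The conditional probability of $y$ is $Q(o,y)/\sum_{y'}Q(o,y')$. This expression contains no action kernel. ∎

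**Proof of Prop. 2.** By Prop. 1, $r_t=\mathbb E[R_t\mid O_0,\dots,O_t,\text{slow path}]$ is the same function in every regime. The proof shows that it involves only slow variables that are hidden ancestors of nodes in $\mathcal K$.

Suppose one of these is driver-side. Its node at step $0$ is then a hidden ancestor of a node in some linked sequence starting at an action. Shift $\mathcal K$ forward until its reward comes after that whole sequence. The same slow node links the sequence to the shifted $\mathcal K$. This gives a chain ending at a reward, contrary to Type II. So $r_t$ does not depend on $\Theta^A$, and we may compute it with $\Theta^A$ held at a fixed value.

We now apply the standard forgetting argument for filters (Cappé, Moulines, and Rydén 2005). Under uniformly random actions, given the observations and the slow path, $(\boldsymbol U_0,\dots,\boldsymbol U_t)$ has law proportional to $\prod_s\psi_s(u_{s-1},u_s)$. Here $\psi_s\in[\delta^n,1]$ is the product of the state and fast kernels of step $s$.

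This law is Markov, with transitions proportional to $\psi_s(u,u')b_s(u')$, where $b_s$ sums $\psi_{s+1}\cdots\psi_t$ over later values. Each transition probability is at least $\delta^nb_s(u')/\sum_vb_s(v)$. Each transition thus contracts total variation by a factor $1-\delta^n$.

If two histories and slow paths agree on their last $\ell$ steps, their last $\ell-1$ transitions agree. Their values of $r_t$ then differ by at most $(1-\delta^n)^{\ell-2}$, even if their lengths differ. Choose $\ell$ to make this at most $\varepsilon$.

Define $g(\bar o,\beta)$ as $r_\ell$ evaluated on a fixed first step followed by $\bar o$, with $\Theta^B\equiv\beta$. For $t\ge\ell$ we have $|r_t-g_t|\le\varepsilon$ unless $\Theta^B$ changed within the window, which has probability at most $C\ell\eta$. The steps $t<\ell$ have total weight at most $\ell(1-\gamma)$. ∎

### B Proof of Theorem 2

**Construction.** Take a chain $X_0,\dots,X_k$ whose last node lies in step $d$. We build a circuit of $\pm1$-valued gates placed on nodes of the graph.

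- Each link has two *branches*, which follow the hidden paths to its endpoints with a gate at each intermediate fast node. For a fast link, both branches start at a *source*, a uniform sign on the common ancestor. For any other link, each branch starts by reading the last slow node on its path.
- Each observed $X_i$ has a *main gate*, whose inputs are its one or two branches.
- From each main gate, *relay gates* follow a path to $R_d$ with no action in its interior.

Every branch, main and relay gate outputs the product of its inputs and an independent noise sign of mean $1/2$. The reward is $1$ exactly when the product of its inputs is $+1$. Its inputs are the relays, and also the last branch if $X_k=R_d$.

Superpose all time shifts of the circuit, giving each variable one coordinate for each gate placed on one of its nodes. Variables without gates are constant. Each input that would come from before step $0$ is replaced by a fresh uniform sign. The model is time-homogeneous. Each coordinate independently takes each value with probability at least $1/4$ given the parents, so conditions 2 and 3 hold for $\delta\le\delta_0(\mathcal G)$.

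For $t\ge d$, the copy of the circuit that feeds $R_t$ is complete. The earlier steps have total weight at most $d\varepsilon$. Under the expert, each source occurs twice in the reward's product and cancels. If the slow variables are constant signs, this product has mean $\kappa>0$, the product of the noise means.

**Chains ending at a reward.** Make each slow variable a uniform sign that never changes. Negate all sources, all slow signs, and all fresh signs on branches. This preserves the joint law of these random inputs.

Under a policy, each state's main gate has two negated inputs and is unchanged. By induction on time, all observations are unchanged. The reward has exactly one negated input and flips. Hence $\mathbb E_\pi[R_t]=1/2$, whereas $\mathbb E_{\pi_E}[R_t]=(1+\kappa)/2$ for $t\ge d$.

**Fast chains ending at a state.** Negate only the sources of one complete copy. Under a policy, all observations before that copy's $X_k$ are unchanged, including its $X_0,\dots,X_{k-1}$. The main gate of $X_k$ flips, and so does the copy's reward. Again $\mathbb E_\pi[R_t]=1/2$ for $t\ge d$. This settles Type III.

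**Type II.** Cut any chain just after its first link that is not fast. The slow variable behind that link is a hidden ancestor of all later copies of the cut endpoint. Replacing the endpoint by a late copy gives a chain whose links are fast except for the last.

Let that slow variable be a sign $\Theta_t$ that starts uniform and flips with probability $\eta$ per step. Give the noise in the main gate of $X_k$ mean $\Delta\le1/2$, and let $\kappa$ be the product of the other noise means. For $t\ge d$, the expert's product has mean at least $(1-2\eta)^d\kappa\Delta$.

Fix a policy. Let $Y_t$ be the output at step $t$ of the main gate of $X_k$. There is a fixed lag $e$ such that $Y_t$ is $\Theta_{t-e}$ times an independent sign of mean $\Delta'\le\Delta$. For $t<e$ it is pure noise.

The main gates of $X_1,\dots,X_{k-1}$, over all copies, are uniform given the slow path and all noise signs. Indeed, within each copy, reveal them in the order $X_{k-1},\dots,X_1$. Each contains a uniform sign, from its link to the preceding chain node, that has not been used before.

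These gates, the relay randomness and the policy's randomness are thus jointly independent of $(\Theta_t,Y_t)_{t\ge0}$. The reward's product at step $t\ge d$ is $Y_t$ times a sign determined by them and by $Y_0,\dots,Y_{t-1}$. Its mean is at most $\Delta\,\mathbb E|\mu_t|$, where $\mu_t=\mathbb E[\Theta_{t-e}\mid Y_0,\dots,Y_{t-1}]$.

One signal increases the expected square of a posterior mean $\mu$ by
$$\frac{\Delta'^2(1-\mu^2)^2}{1-\Delta'^2\mu^2}\le\Delta^2.$$
One step of drift multiplies $\mu$ by $1-2\eta$. Therefore $\mathbb E\mu_t^2\le\Delta^2\min\{t,1/(2\eta)\}$. By Jensen's inequality, the discounted average of $\mathbb E|\mu_t|$ is at most $\Delta\sqrt{2/\varepsilon}$. For small $\varepsilon$ we obtain
$$J(\pi_E)-J(\pi)\ge\tfrac12\Big(\tfrac12\kappa\Delta-\Delta^2\sqrt{2/\varepsilon}\Big)-d\varepsilon.$$
With $\Delta=\kappa\sqrt\varepsilon/6$, this is at least $\kappa^2\sqrt\varepsilon/48-d\varepsilon\ge c\sqrt\varepsilon$. ∎

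### C Proof of Proposition 3

**Districts.** Extend the graph to all integer times. A *district* is a maximal set of states connected by fast links, together with their fast hidden ancestors. Districts are disjoint, and a shift of a district is a district. A district is *attached* to $A_t$ if it contains a hidden ancestor of $A_t$.

All nodes of a district attached to $A_t$ precede $A_t$. Otherwise, following fast links from $A_t$ to the first later state would give a fast chain, after a forward shift.

An attached district also contains at most one node of each variable. If it contained $V_s$ and $V_{s+p}$ with $p>0$, it would equal its own shift by $p$ and so contain arbitrarily late states. It thus has at most $n$ nodes. Being connected, it spans at most $n$ steps.

**The controller.** Set $\Theta^A=\alpha$ in all kernels. To choose $A_t$, the controller does the following.

1. For each district $\mathcal D$ attached to $A_t$ and not yet simulated, it draws values for the hidden nodes with probability $Q_{\mathcal D}^{-1}\prod_{V\in\mathcal D}P(v\mid\text{parents})$. Recorded values are substituted for observed nodes, and $Q_{\mathcal D}\in(0,1]$ normalizes the product.
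2. It draws, in order, the other fast hidden ancestors of $A_t$ that have not yet been simulated, each from its own kernel.
3. It draws $A_t$ from the expert's kernel, using the simulated values.

All the required observations precede $A_t$, and all these kernels are driver-side.

A shortest hidden path from a fast variable to an action repeats no variable. So a hidden ancestor first needed at step $t$ lies in step $t-n$ or later. The rule therefore consults only the last $2n+2$ steps of recorded and simulated values, and these form the memory. The rule is shift-invariant. In part 1 we modify the first decisions by omitting nodes before step $0$ and using the initial kernels.

**Part 1.** Fix observations through step $T$. Let $\Sigma$ be the product of the kernels of $A_0,\dots,A_T$, of their attached districts, and of their other fast hidden ancestors, summed over the hidden nodes among these.

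The expert gives the observations probability $\Sigma\cdot Q'$, where $Q'$ comes from the remaining districts. Under the controller, the environment contributes $Q'\prod_{\mathcal D}Q_{\mathcal D}$, with the product over attached districts. The controller's action probabilities multiply to $\Sigma/\prod_{\mathcal D}Q_{\mathcal D}$. The two probabilities agree.

**Part 2.** Fix a default value for every state and fast variable. Each real or individually simulated node takes its default with probability at least $\delta$. Each simulated district takes all its defaults with probability at least $\delta^n$. Two runs can thus be coupled to use only defaults for any bounded number of steps, with probability bounded below.

After $C$ such steps, all parents of the action agree except possibly the previous action. Condition 3 makes the actions agree with probability at least $\delta$. Further default steps keep them equal, and after $C$ more steps the memories agree.

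The runs therefore meet within $C$ steps with probability at least $c$, from any starting points. Iterating gives the bound. The same coupling applies to the expert. ∎

### D Proof of Theorem 3

**Step 1: Values are linear in $x$.** Fix $g$. Hold the slow value at $(\alpha,\beta)$ and run $\varphi_{\alpha'}$ for $m$ steps from a fixed starting point. Let $V_\beta(\alpha,\alpha')\in[0,1]$ be the mean of $g$ at the last step. This is a polynomial of degree at most $m$ in the entries of $\varphi_{\alpha'}$, so
$$V_\beta(\alpha,\alpha')=\langle v_\beta(\alpha),x(\alpha')\rangle\tag{2}$$
for some vector $v_\beta(\alpha)$.

By Prop. 3, from any other starting point the mean after $m$ steps is within $\varepsilon$ of $V_\beta(\alpha,\alpha')$. Combining both parts of Prop. 3, the expert's mean after $m$ steps is within $2\varepsilon$ of $V_\beta(\alpha,\alpha)$.

Let $\hat g$ be the average of $g_t$ over a run of $\varphi_{\alpha'}$ of length $d\le L$, with the slow value constant. Write $V=V_\beta(\alpha,\alpha')$. After the first $m$ steps, each term has mean within $\varepsilon$ of $V$. For two steps of the run with $t-s\ge m$, conditioning on the past through step $t-m$ gives $|\mathbb E(g_s-V)(g_t-V)|\le\varepsilon$. Since $\varepsilon\le1/d$,
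$$|\mathbb E\hat g-V|\le 3m/d,\qquad\mathbb E(\hat g-V)^2\le 3m/d.\tag{3}$$

**Step 2: One epoch.** Let $(\alpha_*,\beta)$ be the slow value at the first step of epoch $k$. Let $\mathcal F$ consist of the whole path of $\Theta^B$, the earlier observations, and the policy's earlier randomness. By (1), the law of $\alpha_*$ given $\mathcal F$ is $w$. Put
$$\bar V(\alpha)=\int V_\beta(\alpha',\alpha)\,w(d\alpha').$$
Let $\Gamma_k$ be the expert's expected average of $g_t$ over the epoch, minus the imitator's.

Some slow variable changes during the epoch with probability at most $CK\eta\lesssim\sqrt\varepsilon$. There are at most $D(N+1)+1$ runs, and their first $m$ steps occupy a fraction $\lesssim\sqrt\varepsilon$ of the epoch.

Up to these errors, the expert's average is $\mathbb E V_\beta(\alpha_*,\alpha_*)$. This expectation is the same in every regime, because the slow variables are exogenous.

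Given the samples, $\varphi_{\alpha_i}$ runs for an expected time of exactly $d_i$. Given $\mathcal F$, the schedule is independent of $\alpha_*$ and each $\alpha_i$ has law $w$. Up to the same errors, the imitator's average is therefore $\mathbb E\bar V(\alpha_*)$. Hence
$$|\Gamma_k|\lesssim\sqrt\varepsilon+\mathbb E\big|V_\beta(\alpha_*,\alpha_*)-\bar V(\alpha_*)\big|.\tag{4}$$

**Step 3: The samples cover the truth.** Let $j(\alpha)$ be the least $j\le N$ for which
$$x(\alpha)=\sum_{i\in B_j}c_i\,x(\alpha_i)\quad\text{with}\quad\sum_i|c_i|\le D^2.\tag{5}$$
Set $j(\alpha)=\infty$ if there is no such $j$.

Call a member of a list of vectors *essential* if it is not a combination of the others with coefficients of total absolute value at most $D$. The existence of a spanner shows that at most $D$ members are essential.

Given $\mathcal F$, the vectors $x(\alpha_*),x(\alpha_1),\dots,x(\alpha_{2^j})$ are exchangeable. So $x(\alpha_*)$ is essential with probability at most $D/2^j$. If it is not essential, expanding the other vectors in $B_j$ gives (5). Thus $P(j(\alpha_*)>j)\le D/2^j$, and
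$$P(j(\alpha_*)=\infty)\le D/L,\qquad\mathbb E\big[2^{j(\alpha_*)}\mathbf 1\{j(\alpha_*)<\infty\}\big]\le1+2DN.\tag{6}$$

**Step 4: A difference in value yields information.** Let $\mathcal F'$ add to $\mathcal F$ the randomness that generates this epoch's schedule. Condition on $\mathcal F'$ and suppose $\Theta^B$ is constant during the epoch. Let $P_\alpha$ be the law of the epoch's observations given $\alpha_*=\alpha$, and put $\bar P=\int P_\alpha\,w(d\alpha)$.

Fix $\alpha$ with $j=j(\alpha)$ finite. Let $\hat g_i$ be the average of $g_t$ over run $i$, and set $Z=\sum_{i\in B_j}c_i\hat g_i$ with the coefficients from (5). Each of these runs has length at least $L/2^j$.

If $\Theta^A$ stays at any value $\alpha'$, then (2) and (3) show that $Z$ estimates $V_\beta(\alpha',\alpha)$ with bias and mean squared error at most $3mD^42^j/L$.

Let $f$ be $Z$ clipped to $[-1,2]$. For every $V\in[0,1]$,
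$$|f-V|\le\min\{2,|Z-V|\},\qquad|f-Z|\le(Z-V)^2.$$
To allow for a change in $\Theta^A$, put $\sigma=3mD^42^j/L+CK\eta$. Then, for every $\alpha'$,
$$\big|\mathbb E_{P_{\alpha'}}f-V_\beta(\alpha',\alpha)\big|\le2\sigma,\qquad\mathbb E_{P_{\alpha'}}\big(f-V_\beta(\alpha',\alpha)\big)^2\le \sigma.\tag{7}$$
Averaging over $\alpha'$ gives $|\mathbb E_{\bar P}f-\bar V(\alpha)|\le2\sigma$.

For two distributions $P,Q$ with masses $p,q$, we have
$$q-p=2\sqrt p\,(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2,\qquad\sum(\sqrt q-\sqrt p)^2\le D_{\mathrm{KL}}(P\|Q).$$
Using $2ab\le a^2+b^2$, every function $h$ with $|h|\le2$ therefore satisfies
$$|\mathbb E_Qh-\mathbb E_Ph|\le\mathbb E_Ph^2+3D_{\mathrm{KL}}(P\|Q).$$
Apply this with $P=P_\alpha$, $Q=\bar P$ and $h=f-V_\beta(\alpha,\alpha)$. Together with (7), it gives
$$\big|V_\beta(\alpha,\alpha)-\bar V(\alpha)\big|\le5\sigma+3D_{\mathrm{KL}}(P_\alpha\|\bar P).$$

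Set $\alpha=\alpha_*$ and take expectations. When $j(\alpha_*)=\infty$ or $\Theta^B$ changes, bound the difference by $1$. From (4) and (6),
$$|\Gamma_k|\lesssim\sqrt\varepsilon+I_k,\tag{8}$$
where $I_k$ is the mutual information between $\alpha_*$ and the observations of epoch $k$, given $\mathcal F'$.

**Step 5: The total information is small.** Let $T=(k+1)K$, and let $\xi$ be all of the policy's randomness. The part of $\xi$ outside $\mathcal F'$ is independent of $(\alpha_*,\mathcal F')$, so conditioning on it cannot decrease $I_k$. The chain rule then gives
$$I_0+\dots+I_k\le I\big(\Theta^A_{<T};O_{<T}\mid\Theta^B,\xi\big).$$

Assign each value $\alpha$ to a cell by rounding down, to multiples of $\varepsilon$, the logarithms of all entries of the driver-side state and fast kernels. These logarithms lie in $[\log\delta,0]$, so there are at most $(C/\varepsilon)^C$ cells.

The cell changes with probability at most $C\varepsilon$ per step. The sequence of $T$ cells thus has entropy at most $C(1+\varepsilon T)\log(1/\varepsilon)$. Two paths with the same cells have likelihoods $F^A$ within a factor $e^{n\varepsilon T}$. The information that remains given the cells is therefore at most $n\varepsilon T$. Consequently,
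$$I_0+\dots+I_k\le C\big(1+\varepsilon K(k+1)\big)\log(1/\varepsilon).\tag{9}$$

**Step 6: Summation.** Put $\lambda=\gamma^K$, so that $1-\lambda\le K\varepsilon\lesssim\sqrt\varepsilon$. Within an epoch, the normalized discount weights are within $1-\lambda$ of uniform in total variation. Hence
$$|J_g(\pi)-J_g(\pi_E)|\le2(1-\lambda)+(1-\lambda)\sum_k\lambda^k|\Gamma_k|.$$
Summation by parts and (9) give
$$(1-\lambda)\sum_k\lambda^kI_k=(1-\lambda)^2\sum_k\lambda^k(I_0+\dots+I_k)\lesssim(1-\lambda)+K\varepsilon\lesssim\sqrt\varepsilon.$$
With (8), this proves the bound. The policy does not depend on $g$. ∎

### E Proofs for Section 5

**Proof of Prop. 4.** Build a model $M''$ as follows. Take the expert and all driver-side variables from $M'$. Take $\Theta^B$, the other states, and their fast hidden ancestors from $M$. Make all remaining variables constant. The two sides share no hidden variable, so $M''\in\mathcal M(\delta,\eta)$. Algorithm 1 uses only the driver side, so it builds the same policy $\pi'$ from $M'$ and from $M''$.

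Let $\bar F^B(o)$ be the prior mean of $F^B(o,\Theta^B)$. By (1), it is the product, over the states outside the driver side, of their conditional probabilities given the preceding observations. These probabilities are determined by the simulator. Hence $\bar F^B$ is the same in $M$ and $M'$.

In every regime, $M''$ therefore has the same observed law as $M'$, and hence as $M$. By (1), the conditional law of $\Theta^B$ given the observations is also the same in $M''$ and $M$. So $J_g$ agrees in these two models, for every $g$ and every regime.

Take $g$ from Prop. 2 applied to $M$, and apply Thm. 3 in $M''$. ∎

**Proof of Corollary 1.** By Thm. 3, the infimum of the objective is $\lesssim\sqrt\varepsilon$. The surrogate of Prop. 2 is one of the discriminators. The return gap thus exceeds the objective by at most $C\ell\varepsilon$. ∎

**Proof of Prop. 5.** Use one slow variable and the edges
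$$\Theta_t\to A_t,\quad\Theta_t\to S_t,\quad A_t\to S_t,\quad S_{t-1}\to S_t,\quad A_t\to R_t,\quad S_t\to R_t.$$
This template has Type II. There are two actions, and $\Theta$, which never changes, specifies which of them *work*. The state $S_t$ is Bernoulli with mean $3/4$ if $A_t$ works and $1/4$ otherwise.

For $i\in\{1,2\}$, define $M_i$ by two equally likely cases. Either only action $i$ works and the expert always plays $i$, or both work and the expert always plays $3-i$. The reward has mean $1/2$ when $A_t=i$, and equals $S_t$ otherwise. The expert's return is $5/8$.

Both models have the same demonstrations: a constant, uniformly chosen action, with independent states of mean $3/4$. The learner therefore outputs the same policy for both.

Let $p_j$ be that policy's discounted frequency of action $j$ when both actions work. Its return in $M_i$ is at most
$$\tfrac12\cdot\tfrac12+\tfrac12\big(\tfrac12+\tfrac14p_{3-i}\big)=\tfrac58-\tfrac18p_i.$$
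Since $p_1+p_2=1$, the gap is at least $1/16$ in one of the two models. ∎
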